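\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DF}{\mathbb{DF}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Arank}{Arank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Well-Conditioned Diagonal GSVDs near Every Chain of Dual Quaternion Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The restricted SVD and the product-product SVD of a dual quaternion matrix triplet cannot in general be made diagonal by nonsingular transformations. We prove that a small perturbation always removes this obstruction, and we determine its cost in conditioning. Consider any chain of dual quaternion matrices, of any length, sizes and ranks, with any pattern of products and quotients, and let $0<\delta\le 1/2$. After each factor is multiplied or divided by a suitable quaternion matrix within $\delta$ of the identity, the chain has a completely diagonal generalized SVD (GSVD). The two outer transformations are unitary, and the standard part of each inner transformation of order $n$ has condition number at most $52n/\delta$, whatever the length of the chain. The same bound holds for complex and dual complex chains, and the bound $100n(1+\ln n)/\delta$ holds for real and dual real chains. For $\delta$ small in terms of $n$, both bounds are optimal up to absolute constants, already for triplets. If the diagonal entries may have nonreal dual parts, the dual parts of the transformations can also be bounded independently of the length, in terms of the relative size of the dual parts of the factors.
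\end{abstract}

\end{frontmatter}

\section{Introduction}

A dual quaternion records a rotation and a translation together, and dual quaternion matrices arise when many rigid motions are processed at once. Qi and Luo \cite{QiLuo} proved that such a matrix has a singular value decomposition (SVD). Its singular values are dual numbers, some of which may be nonzero but infinitesimal.

A generalized SVD (GSVD) decomposes several matrices together. For complex triplets, Zha introduced the restricted SVD (RSVD) \cite{ZhaR} and the product-product SVD (PPSVD) \cite{ZhaP}. De Moor and Zha \cite{DMZ} treated chains of any length, with any pattern of products and quotients. In each case, unitary transformations at the two ends and nonsingular transformations in between leave at most one nonzero entry in each row and column of each factor.

Ling, Ma and Wei \cite{LMW} constructed an RSVD and a PPSVD for dual quaternion triplets. Their forms retain unreduced infinitesimal blocks. In the first of their two RSVDs the transformations need not be nonsingular, and their PPSVD displays only the appreciable singular values of the product. Some such defect is unavoidable, as Example~\ref{ex:no} shows. They also recall an older difficulty, which already concerned Zha: the nonunitary transformations in a GSVD can be arbitrarily ill-conditioned. Both difficulties lead to the same question. How close is an arbitrary chain to one that has a diagonal GSVD with well-conditioned transformations?

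We answer this question for multiplicative perturbations, which preserve the rank and the appreciable rank of every factor. By Theorem~\ref{thm:main}, perturbations of size $\delta\le1/2$ between consecutive factors suffice to make the whole chain diagonal, including its infinitesimal part. The standard part of an inner transformation of order $n$ then has condition number $O(n/\delta)$ over the quaternions and the complex numbers, and $O(n\ln n/\delta)$ over the reals. The constants are absolute. For $\delta$ small in terms of $n$, both orders are attained, so the logarithm is a real difference between the scalar fields. For a triplet, only one of the three matrices has to be perturbed. We know of no earlier bounds of this kind for the GSVD, even for ordinary matrices.

The closest earlier results concern other decompositions. Davies \cite{Davies} asked the analogous question for the eigenvectors of one complex matrix. Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} obtained the bound $4n^{3/2}(1+1/\delta)$ by a Gaussian perturbation; see \cite{Colbrook} for deterministic regularization. Uniformity in the length has a qualitative precedent in Millionshchikov's theorem \cite{Mill} that integrally separated systems are dense among bounded linear differential systems. For randomly perturbed products of square matrices, lower bounds on the asymptotic gaps between singular values are given in \cite{AFGQ,BDQ}.

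Our perturbation is not random. It maximizes a product of singular values times a Gaussian weight, and maximality gives an estimate at every position of the chain at once. The idea that a maximum point of a polynomial stays away from its zeros comes from the polynomial proofs of plank theorems by Ortega-Moreno, Zhao, and Glazyrin, Karasev and Polyanskii; see \cite{GKP}. Bounding products of singular values from below by leading minors is a device also used in \cite{AFGQ}. The alignment of rectangular factors follows the description of generic representations of quivers of type $A$ in \cite{Abeasis}.

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:lem} proves three lemmas. Section~\ref{sec:chain} contains the main theorem and the bound on the dual parts. Section~\ref{sec:trip} specializes to the RSVD and the PPSVD. The two examples in Section~\ref{sec:ex} show that the perturbation is needed and that the condition number bounds have optimal order. Section~\ref{sec:con} concludes.

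\section{Dual quaternion matrices and matrix chains}\label{sec:pre}

Let $\F$ be the reals $\R$, the complex numbers $\mathbb{C}$ or the quaternions $\mathbb{Q}$, and let $d\in\{1,2,4\}$ be its real dimension. A matrix $\bs A\in\DF^{m\times n}$ is an expression $\bs A=A_{st}+A_{in}\epsilon$, where $A_{st},A_{in}\in\F^{m\times n}$, $\epsilon$ is central and $\epsilon^2=0$. Its conjugate transpose is $\bs A^*=A_{st}^*+A_{in}^*\epsilon$. A square matrix $\bs A$ is nonsingular exactly when $A_{st}$ is, and it is unitary when $\bs A^*\bs A=I$. For real $a,b$, the dual number $a+b\epsilon$ is \emph{positive appreciable} if $a>0$, and \emph{positive infinitesimal} if $a=0<b$. The numbers of nonzero and of appreciable singular values of $\bs A$ are $\rank(\bs A)$ and $\Arank(\bs A)$. Both are unchanged by nonsingular transformations.

A matrix is in \emph{upper form} if it equals
\[
\begin{pmatrix}\diag(\mathsf d_1,\dots,\mathsf d_m)&0\\0&0\end{pmatrix},
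\]
where, for some $0\le r\le m$, the numbers $\mathsf d_1,\dots,\mathsf d_r$ are positive appreciable and $\mathsf d_{r+1},\dots,\mathsf d_m$ are positive infinitesimal. Any block may be empty. It is in \emph{lower form} if reversing the order of its rows and of its columns gives an upper form. It is \emph{quasi-diagonal} if each row and each column has at most one nonzero entry.

A \emph{chain} with sizes $n_0,\dots,n_k\ge1$ is a sequence $\bs A_1,\dots,\bs A_k$, $k\ge2$, in which each factor is assigned one of two types:
\[
\text{\emph{product type}: }\bs A_t\in\DF^{n_{t-1}\times n_t},\qquad
\text{\emph{quotient type}: }\bs A_t\in\DF^{n_t\times n_{t-1}}.
\]

For a matrix $M$ over $\F$, we write $\|M\|$ for the spectral norm and $\kappa(M)=\|M\|\|M^{-1}\|$. The leading $j\times j$ block is $M[j]$, and the submatrix with rows $\mathcal I$ and columns $\mathcal J$ is $M[\mathcal I,\mathcal J]$. For $M\in\F^{N\times N}$, let $\omega_j(M)$ be the product of the $j$ largest singular values, and let $\Det M=\omega_N(M)$. If $M^{\R}$ is the real matrix that represents $M$ on $\R^{dN}$, then
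\begin{equation}\label{eq:wedge}
\omega_j(M)^d=\|\wedge^{dj}M^{\R}\|,\qquad(\Det M)^d=|\det M^{\R}|.
\end{equation}
Hence $\omega_j$ is submultiplicative and $\Det$ is multiplicative. Moreover, for vectors $u,v$ and $z\in\F$,
\begin{equation}\label{eq:minor}
\omega_j(M)\ge\Det M[j],\qquad\Det(I+uzv^*)=|1+zv^*u|.
\end{equation}

A \emph{germ} is a scalar or matrix Laurent series over $\F$ in a real variable $\tau$ that has finitely many negative powers and converges for small $\tau\neq0$. Its \emph{order} $\ord$ is the lowest exponent that occurs, and it is \emph{analytic} if no negative exponent occurs. Inequalities between real germs refer to small $\tau>0$. The \emph{reduction} of an analytic germ $M$ is $M(0)+M'(0)\epsilon$. Reduction respects sums, products and conjugate transposes, and $\equiv$ means equality of reductions.

\section{Three auxiliary lemmas}\label{sec:lem}

The first lemma is the analytic SVD. We derive it from Rellich's theorem, which states that an analytic family of Hermitian matrices in one real variable has analytic eigenvalues and eigenprojections \cite[Chapter~II, Theorem~6.1]{Kato}.

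\begin{lemma}\label{lem:svd}
Every matrix germ $M$ can be written as $M=U\Sigma V^*$, where $U,V$ are analytic and unitary and $\Sigma$ is a real diagonal germ with nonnegative, nonincreasing diagonal entries.
\end{lemma}

\begin{proof}
After multiplying by a power of $\tau$, we may assume that $M$ is analytic. Apply Rellich's theorem to $(M^*M)^{\R}$. For small $\tau\ne0$ each eigenprojection is a real polynomial in this matrix, so it represents a matrix over $\F$. By continuity this also holds at $\tau=0$. Apply each eigenprojection to an orthonormal basis of its range at $\tau=0$, and orthonormalize by the Gram--Schmidt process. This gives an analytic unitary $V$ such that $MV$ has orthogonal columns.

Each nonzero column of $MV$ has the form $\tau^mw(\tau)$, with $w$ analytic and $w(0)\ne0$. The vectors $w/\|w\|$ are analytic and orthonormal, and the Gram--Schmidt process completes them to $U$. Finally, sort the germs $\tau^m\|w\|$.
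\end{proof}

Applied to $A_{st}+\tau A_{in}$, the lemma yields the SVD of $\bs A$ by reduction. The next lemma is the source of the difference between $\R$ and the other two algebras.

\begin{lemma}\label{lem:scalar}
Let $\nu>0$ and $c,\alpha_1,\dots,\alpha_n\in\F$. Suppose that
\begin{equation}\label{eq:scalar}
\prod_{l=1}^n|1+z\alpha_l|\le\exp\bigl(\nu(2\re(zc)+|z|^2)\bigr)\qquad\text{for all }z\in\F.
\end{equation}
Then $|c|\le\sqrt{2\ee n/\nu}$ and
\[
\sum_{l=1}^n|\alpha_l|\le
\begin{cases}
2\sqrt{2\ee\nu n},&\F=\mathbb C,\ \mathbb Q,\\
9\sqrt{\nu n}\,(1+\ln n),&\F=\R.
\end{cases}
\]
\end{lemma}

\begin{proof}
Assume that $|\alpha_1|\ge\dots\ge|\alpha_n|$.

Let $\F\ne\R$. The function $w\mapsto\ln|1+w|$ is subharmonic on $\R^2$ and on $\R^4$, so its mean over any sphere centered at $0$ is nonnegative. Since $|1+w|=|w|\,|1+w^{-1}|$, the mean of $\ln|1+z\alpha_l|$ over $|z|=r$ is at least $\max\{0,\ln(r|\alpha_l|)\}$. Averaging the logarithm of \eqref{eq:scalar} therefore gives $l\ln(r|\alpha_l|)\le\nu r^2$. With $r^2=l/(2\nu)$ we obtain $|\alpha_l|\le\sqrt{2\ee\nu/l}$, and the bound on the sum follows. The first order terms of \eqref{eq:scalar} at $z=0$ give $2\nu c=\sum_l\alpha_l$, which bounds $c$.

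Let $\F=\R$. The polynomial $\prod_l(1+z\alpha_l)$ equals $1$ at $z=0$, and its modulus is at most $\exp(-3\nu c^2/4)$ on the interval $|z+c|\le|c|/2$. If $c\ne0$, comparison with the Chebyshev polynomial of degree $n$, whose value at $2$ is at most $4^n$, gives $1\le4^n\exp(-3\nu c^2/4)$. Thus $\nu c^2\le2n$.

Next put
\[
g(x)=\sum_l\ln|1-x^2\alpha_l^2|,\quad G(y)=\sum_l\ln(1+y^2\alpha_l^2),\quad J=\int_0^\infty\frac{\max\{g(x),0\}}{x^2}\,dx.
\]
The Poisson formula for the upper half-plane gives
\[
G(y)=\frac{2y}{\pi}\int_0^\infty\frac{g(x)}{x^2+y^2}\,dx\le\frac{2y}{\pi}J\qquad(y>0).
\]
From \eqref{eq:scalar} at $\pm x$ we have $g(x)\le2\nu x^2$. For $x\ge r$ we also have $g(x)\le G(x)\le G(r)+2n\ln(x/r)$. Hence $J$ is finite and
\[
J\le2\nu r+\frac{G(r)+2n}{r}\le2\nu r+\frac{2n}{r}+\frac2\pi J.
\]
Taking $r=\sqrt{n/\nu}$ yields $G(y)\le8y\sqrt{\nu n}/(\pi-2)$. If $\alpha_l\ne0$, then $G(2/|\alpha_l|)\ge l\ln5$. Therefore $|\alpha_l|\le9\sqrt{\nu n}/l$, and we sum over $l$.
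\end{proof}

The third lemma is a version for bases of the rescaling theorem of Tselishchev \cite{Tsel}; see also \cite{BFPS}. We include a proof that covers the quaternions.

\begin{lemma}\label{lem:scale}
Let $X\in\F^{n\times n}$ be nonsingular, with columns $x_l$, and let $\xi_l$ be the rows of $X^{-1}$. Suppose that $\sum_l|y^*x_l|\,|\xi_lx|\le\beta$ for all unit vectors $x,y$. Then $\kappa(XT)\le\pi\beta/2$ for some positive real diagonal matrix $T$.
\end{lemma}

\begin{proof}
Let $T=\diag(\sqrt{t_l})$, and let $R,S$ range over the positive semidefinite matrices of trace $1$. Then
\[
\|XT\|^2+\|(XT)^{-1}\|^2=\max_{R,S}\sum_l\bigl(t_l\,x_l^*Rx_l+t_l^{-1}\xi_lS\xi_l^*\bigr).
\]
The left side attains its minimum on $(0,\infty)^n$. The sum is convex in $(t_l)$ and linear in $(R,S)$, which ranges over a compact convex set. By the minimax theorem, the minimum equals
\[
2\max_{R,S}\sum_l(x_l^*Rx_l)^{1/2}(\xi_lS\xi_l^*)^{1/2}.
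\]
Fix $R,S$ and put $y=R^{1/2}g$, $x=S^{1/2}h$, where the real coordinates of $g,h\in\F^n$ are independent centered Gaussians of variance $1/d$. Then $\mathbb E\|x\|^2=\mathbb E\|y\|^2=1$. The scalars $y^*x_l$ and $\xi_lx$ are independent isotropic Gaussians with second moments $x_l^*Rx_l$ and $\xi_lS\xi_l^*$. Such a scalar $\gamma$ satisfies $(\mathbb E|\gamma|)^2\ge(2/\pi)\mathbb E|\gamma|^2$, because $|\gamma|$ is at least $d^{-1/2}$ times the sum of the moduli of its real coordinates. Consequently
\[
\frac2\pi\sum_l(x_l^*Rx_l)^{1/2}(\xi_lS\xi_l^*)^{1/2}\le\mathbb E\sum_l|y^*x_l|\,|\xi_lx|\le\beta.
\]
At the minimum, $2\kappa(XT)\le\|XT\|^2+\|(XT)^{-1}\|^2\le\pi\beta$.
\end{proof}

\section{Diagonal GSVD of a perturbed dual quaternion matrix chain}\label{sec:chain}

Define
\[
K_\F(n)=\begin{cases}52\,n,&\F=\mathbb C,\ \mathbb Q,\\100\,n(1+\ln n),&\F=\R.\end{cases}
\]

\begin{theorem}[Diagonal GSVD]\label{thm:main}
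Let $\bs A_1,\dots,\bs A_k$ be a chain over $\DF$ with sizes $n_0,\dots,n_k$, and let $0<\delta\le1/2$. There exist matrices $W_t\in\F^{n_t\times n_t}$ $(1\le t\le k)$ with $W_k=I$, and nonsingular matrices $\bs X_t\in\DF^{n_t\times n_t}$ $(0\le t\le k)$ with $\bs X_0$ and $\bs X_k$ unitary, such that
\begin{equation}\label{eq:gsvd}
\bs D_t=\begin{cases}
\bs X_{t-1}^{-1}(\bs A_tW_t)\bs X_t&\text{for product type},\\
\bs X_t^{-1}(W_t^{-1}\bs A_t)\bs X_{t-1}&\text{for quotient type}
\end{cases}
\end{equation}
is in upper form for product type and in lower form for quotient type. Furthermore,
\begin{equation}\label{eq:bounds}
\|W_t-I\|\le\delta,\qquad\kappa(X_{t,st})\le\frac{K_\F(n_t)}{\delta}\qquad(1\le t<k).
\end{equation}
\end{theorem}

\begin{proof}
We embed the chain in a chain of nonsingular germs, choose the $W_t$ by a maximum principle, read off the diagonal form, and then prove the bounds.

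\medskip
Step 1. Apply Lemma~\ref{lem:svd} to $A_{t,st}+\tau A_{t,in}$. Write the result as $U_t\Sigma_tV_t^*$ for product type. For quotient type write it as $V_t\Sigma_tU_t^*$, with the rows and columns of $\Sigma_t$ reversed. In both cases $U_t$ is $n_{t-1}\times n_{t-1}$ and $V_t$ is $n_t\times n_t$. Let $m_t=\rank(\bs A_t)$. The $m_t$ largest singular values $\mu_{t,1}\ge\dots\ge\mu_{t,m_t}$ have order $0$ or $1$, and the others reduce to zero. For $l\in\mathbb Z$ put
\[
s_{t,l}=\begin{cases}\tau^{3(l-1)},&l\le0,\\\mu_{t,l},&1\le l\le m_t,\\\tau^{3l},&l>m_t.\end{cases}
\]
These germs are positive and nonincreasing in $l$, and $\ord s_{t,l+1}\ge\ord s_{t,l}+2$ whenever $l\le0$ or $l\ge m_t$.

Choose integers $N$ and $a_t,b_t\ge1$ with $a_t+n_t+b_t=N$ for $0\le t\le k$, such that $a_t=a_{t-1}$ for product type and $b_t=b_{t-1}$ for quotient type. This is possible if $a_0$ and $b_0$ are large. Let $\mathcal I_t=\{a_t+1,\dots,a_t+n_t\}$ and
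\[
\Lambda_t=\diag(\lambda_{t,1},\dots,\lambda_{t,N}),\qquad
\lambda_{t,i}=\begin{cases}s_{t,\,i-a_t}&\text{for product type},\\1/s_{t,\,N-b_t+1-i}&\text{for quotient type}.\end{cases}
\]
The following properties are immediate from the definitions.
\begin{enumerate}
\item[(a)] $\lambda_{t,1}\ge\dots\ge\lambda_{t,N}>0$.
\item[(b)] $\ord\lambda_{t,c+1}\ge\ord\lambda_{t,c}+2$ for $c\in\{a_{t-1},\,a_{t-1}+n_{t-1},\,a_t,\,a_t+n_t\}$.
\item[(c)] For product type, $\lambda_{t,i}$ is analytic for $i\in\mathcal I_{t-1}\cup\mathcal I_t$, and $\Lambda_t[\mathcal I_{t-1},\mathcal I_t]\equiv\Sigma_t$. For quotient type, $\lambda_{t,i}^{-1}$ is analytic for these $i$, and $\Lambda_t^{-1}[\mathcal I_t,\mathcal I_{t-1}]\equiv\Sigma_t$.
\end{enumerate}
For a tuple $W=(W_1,\dots,W_{k-1})$ of constant nonsingular matrices, set
\[
H_t=\diag(I_{a_t},\,V_t^*W_tU_{t+1},\,I_{b_t})\quad(t<k),\qquad H_k=I,\qquad
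\Pi=\Lambda_1H_1\Lambda_2H_2\cdots\Lambda_kH_k.
\]

\medskip
Step 2. For $1\le j\le N$ define
\[
f_j(W)=\lim_{\tau\downarrow0}\frac{\omega_j(\Pi)}{\omega_j(\Lambda_1)\cdots\omega_j(\Lambda_k)}.
\]
The diagonal germ $\wedge^{dj}\Lambda_t^{\R}/\omega_j(\Lambda_t)^d$ is bounded, so it has a limit $\Gamma_{t,j}$. By \eqref{eq:wedge}, $f_j$ exists and
\begin{equation}\label{eq:fj}
f_j(W)^d=\bigl\|\Gamma_{1,j}\,(\wedge^{dj}H_1(0)^{\R})\cdots\Gamma_{k,j}\,(\wedge^{dj}H_k(0)^{\R})\bigr\|.
\end{equation}
Thus $f_j$ is continuous. It equals $1$ when $W_t=V_t(0)U_{t+1}(0)^*$ for all $t$, by (a). Put
\[
F(W)=\frac{\prod_{j=1}^Nf_j(W)}{\prod_{t<k}(\Det W_t)^{b_t}},\qquad
\Phi(W)=F(W)\exp\Bigl(-\sum_{t<k}\nu_t\|W_t-I\|_{\rm F}^2\Bigr),\qquad\nu_t=\frac{2\ee n_t}{\delta^2}.
\]

We always have $\omega_j(\Lambda_tH_t)\le\omega_j(\Lambda_t)\max\{1,\|W_t\|\}^N$. The matrix $\Lambda_tH_t$ has three diagonal blocks, and by (b) its $b_t$ smallest singular values come from the last block when $\tau$ is small. Hence $\omega_j(\Lambda_tH_t)=\omega_j(\Lambda_t)\Det W_t$ for the $b_t+1$ indices $j\ge a_t+n_t$. Submultiplicativity now gives
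\[
F(W)\le\prod_{t<k}\Det W_t\,\max\{1,\|W_t\|\}^{N^2}.
\]
So $\Phi$ tends to zero when some $W_t$ tends to infinity or to a singular matrix, and $\Phi$ attains a positive maximum. From now on $W$ is a maximum point. In particular,
\begin{equation}\label{eq:pos}
f_j(W)>0\qquad(1\le j\le N).
\end{equation}

\medskip
Step 3. By Lemma~\ref{lem:svd}, $\Pi=Z_0\Delta_0Z_k^*$, where $Z_0,Z_k$ are analytic and unitary and $\Delta_0$ is positive diagonal with nonincreasing entries. For $0<t<k$ write $\Pi=L_tR_t$, where $L_t=\Lambda_1H_1\cdots\Lambda_tH_t$. Normalizing columns as in Lemma~\ref{lem:svd}, write $R_tZ_k=Z_t\Delta_t$, where $Z_t$ is analytic with unit columns and $\Delta_t$ is positive diagonal. With $\Delta_k=I$ we obtain
\begin{equation}\label{eq:diag}
\Lambda_tH_tZ_t=Z_{t-1}\Theta_t,\qquad\Theta_t=\Delta_{t-1}\Delta_t^{-1}=\diag(\theta_{t,i}),\qquad\Theta_1\cdots\Theta_k=\Delta_0.
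\end{equation}

We first show that $Z_t(0)$ is nonsingular. Let $J$ consist of the first $j$ columns of $I_N$, and take thin QR factorizations $R_tZ_kJ=Q_1T_1$ and $L_t^*Z_0J=Q_2T_2$. Then $\Delta_0[j]=T_2^*(Q_2^*Q_1)T_1$. Since $Z_t^{-1}=\Delta_t\Delta_0^{-1}Z_0^*L_t$, we get
\[
Z_tJJ^*Z_t^{-1}=R_tZ_kJ\,\Delta_0[j]^{-1}J^*Z_0^*L_t=Q_1(Q_2^*Q_1)^{-1}Q_2^*.
\]
The matrix $Q_2^*Q_1$ is a contraction, so
\[
\|Z_tJJ^*Z_t^{-1}\|\le\frac1{\Det(Q_2^*Q_1)}=\frac{\Det T_1\Det T_2}{\omega_j(\Pi)}\le\frac{\omega_j(R_t)\,\omega_j(L_t)}{\omega_j(\Pi)}.
\]
By \eqref{eq:pos} this is bounded as $\tau\downarrow0$. The difference of these projections for $j$ and $j-1$ has the same norm as row $j$ of $Z_t^{-1}$. Hence $Z_t^{-1}$ is bounded, as claimed.

It follows from \eqref{eq:diag} that each ratio $\theta_{t,1}\cdots\theta_{t,j}/\omega_j(\Lambda_t)$ is bounded. The product of these ratios over $t$ tends to $f_j(W)>0$, so each has order zero. Therefore
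\begin{equation}\label{eq:ord}
\ord\theta_{t,i}=\ord\lambda_{t,i}\qquad\text{for all }t,i.
\end{equation}

Put $Y_t=H_tZ_t$. Entrywise, \eqref{eq:diag} reads $\lambda_{t,i}Y_t(i,l)=Z_{t-1}(i,l)\theta_{t,l}$. For $c$ as in (b), equation \eqref{eq:ord} gives
\[
Z_{t-1}(i,l)\equiv0\quad(i>c\ge l),\qquad Y_t(i,l)\equiv0\quad(l>c\ge i).
\]
Use the block sizes $(a_t,n_t,b_t)$ for $Z_t$, and recall that $H_t$ is block diagonal. The reduction of $Z_t$ is then block upper triangular for $t<k$ and block lower triangular for $t>0$. A block triangular unitary matrix is block diagonal, so the reductions of all $Z_t$ and $Y_t$ are block diagonal. Denote their middle blocks by $\bs Z_t$ and $\bs Y_t$, and denote the reductions of $U_t,\Sigma_t,V_t$ by $\bs U_t,\bs\Sigma_t,\bs V_t$.

For product type, take the rows $\mathcal I_{t-1}$ and the columns $\mathcal I_t$ of $\Lambda_tY_t=Z_{t-1}\Theta_t$. For quotient type, take the rows $\mathcal I_t$ and the columns $\mathcal I_{t-1}$ of $\Lambda_t^{-1}Z_{t-1}=Y_t\Theta_t^{-1}$. By (c) and \eqref{eq:ord}, only analytic germs occur. Reduction gives, respectively,
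\[
\bs\Sigma_t\bs Y_t=\bs Z_{t-1}\bs D_t,\qquad\bs\Sigma_t\bs Z_{t-1}=\bs Y_t\bs D_t,
\]
where $\bs D_t$ is the reduction of $\Theta_t[\mathcal I_{t-1},\mathcal I_t]$ or of $\Theta_t^{-1}[\mathcal I_t,\mathcal I_{t-1}]$. By \eqref{eq:ord}, $\bs D_t$ is in upper or lower form, respectively. Set $\bs X_t=\bs U_{t+1}\bs Z_t$ for $t<k$ and $\bs X_k=\bs V_k\bs Z_k$. Then $\bs X_0,\bs X_k$ are unitary, $W_t\bs X_t=\bs V_t\bs Y_t$, and \eqref{eq:gsvd} holds.

\medskip
Step 4. Write $X_t=X_{t,st}$. Consider a competing tuple $W_t'=W_tX_tT_tX_t^{-1}$, where each $T_t\in\F^{n_t\times n_t}$ is nonsingular, and let $T_t^+=\diag(I_{a_t},T_t,I_{b_t})$. At $\tau=0$, the matrix $H_t$ formed with $W'$ equals $H_tZ_tT_t^+Z_t^{-1}$ formed with $W$. By \eqref{eq:fj}, only the value at $\tau=0$ matters. Hence \eqref{eq:diag} gives
\begin{equation}\label{eq:var}
\frac{f_j(W')}{f_j(W)}=\lim_{\tau\downarrow0}\frac{\omega_j(\Theta_1T_1^+\Theta_2\cdots T_{k-1}^+\Theta_k)}{\Det\Delta_0[j]}.
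\end{equation}
If only one index $t$ is varied, then \eqref{eq:minor} bounds this ratio from below by $\Det T_t^+[j]$. The factors with $j>a_t+n_t$ cancel the change in the denominator of $F$, so
\begin{equation}\label{eq:one}
F(W')\ge F(W)\prod_{l=1}^{n_t}\Det T_t[l].
\end{equation}

Take unit vectors $x,y\in\F^{n_t}$ and $W_t'=W_t+xzy^*$. By \eqref{eq:minor},
\[
\Det T_t[l]=|1+z\alpha_l|,\qquad\alpha_l=y^*P_lW_t^{-1}x,\qquad P_l=X_t\diag(I_l,0)X_t^{-1}.
\]
Also $\|W_t'-I\|_{\rm F}^2-\|W_t-I\|_{\rm F}^2=2\re(zc)+|z|^2$, where $c=y^*(W_t-I)^*x$. Thus \eqref{eq:one} and $\Phi(W')\le\Phi(W)$ give \eqref{eq:scalar} with $n=n_t$ and $\nu=\nu_t$. If $W_t'$ is singular, then \eqref{eq:scalar} holds trivially, since its last factor vanishes.

Lemma~\ref{lem:scalar} gives $|c|\le\delta$ for all $x,y$, that is, $\|W_t-I\|\le\delta$. It also gives $\sum_l|\alpha_l|\le\beta_0$, where $\beta_0=4\ee n_t/\delta$ for $\F\neq\R$ and $\beta_0=21n_t(1+\ln n_t)/\delta$ for $\F=\R$. Since $\|W_t\|\le3/2$, all unit vectors $x,y$ satisfy
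\[
\sum_{l=1}^{n_t}|y^*(P_l-P_{l-1})x|\le2\sum_{l=1}^{n_t}|y^*P_lx|\le3\beta_0.
\]
Here $P_l-P_{l-1}$ is the product of column $l$ of $X_t$ and row $l$ of $X_t^{-1}$. By Lemma~\ref{lem:scale}, a positive real scaling of the columns of $\bs X_t$ achieves $\kappa(X_t)\le3\pi\beta_0/2\le K_\F(n_t)/\delta$. We apply the same scaling to the columns $\mathcal I_t$ of $Z_t$ and adjust the diagonal factors. This preserves \eqref{eq:ord}, \eqref{eq:var} and the forms of the $\bs D_t$. Doing so for each $0<t<k$ proves \eqref{eq:bounds}.
\end{proof}

\begin{remark}
Taking standard parts gives the same theorem for ordinary real, complex and quaternion matrices. The theorem is a statement about backward error. The diagonal entries belong to the perturbed chain, and they are neither sorted nor normalized.
\end{remark}

The bounds \eqref{eq:bounds} concern standard parts. Varying two positions of the chain at once also controls the dual parts. Let $\dagger$ denote the Moore--Penrose inverse.

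\begin{theorem}[Bounded dual parts]\label{thm:dual}
In the setting of Theorem~\ref{thm:main}, let $n=\max_tn_t$ and $\eta=\max_t\|A_{t,in}\|\,\|A_{t,st}^\dagger\|$. Allow the dual parts of the appreciable diagonal entries of the $\bs D_t$ to lie in $\F$ instead of $\R$. Then \eqref{eq:gsvd} can be achieved with
\[
\|W_t-I\|\le\delta,\qquad\kappa(X_{t,st})\le\frac{2K_\F(n_t)}\delta,\qquad\|X_{t,st}^{-1}X_{t,in}\|\le C\Bigl(\frac n\delta\Bigr)^{14}\eta
\]
for all $t$, where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Run the preceding proof with $\delta/2$ in place of $\delta$, and keep its notation. Put $K=2K_\F(n)/\delta$, $\nu=8\ee n/\delta^2$ and $\Gamma=1+4\nu K^2$. We index the coordinates of $\F^{n_t}$ by $\mathcal I_t$.

\medskip
Step 1. Fix $i<l$ and let $r_t=\lim_{\tau\downarrow0}\theta_{t,l}/\theta_{t,i}$. By \eqref{eq:ord} and the definition of $\Lambda_t$, this limit is finite, and it is zero unless $i,l\in\mathcal I_{t-1}\cap\mathcal I_t$. We claim that
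\begin{equation}\label{eq:window}
r_1\cdots r_k\le1,\qquad r_{s+1}\cdots r_t\le\Gamma\quad(0\le s<t\le k).
\end{equation}
The first inequality holds because $\Delta_0$ is sorted. For the second, we may suppose that $\varrho=r_{s+1}\cdots r_t>1$. For small real $z$, use \eqref{eq:var} with $T_s=I+ze_ie_l^T$ and $T_t=I+ze_le_i^T$. If $s=0$, multiply instead on the left by the rotation in the $(i,l)$ plane with $(i,l)$ entry $\sin z$. If $t=k$, multiply on the right by its transpose. These rotations do not change $\omega_j$.

The leading minors of size $j<i$ or $j\ge l$ are unchanged. In the limit, those of size $i\le j<l$ are multiplied by at least $1+(\varrho-1)z^2+O(z^4)$. Also $\Det W_u'=\Det W_u$ for every $u$. Hence
\[
\ln F(W')-\ln F(W)\ge(\varrho-1)z^2+O(z^4).
\]
At most two matrices $W_u$ change. Each change is linear in $z$ and has Frobenius norm at most $\frac54K|z|$. Averaging $\ln\Phi(W')\le\ln\Phi(W)$ over $\pm z$ and letting $z\to0$ gives $\varrho-1\le4\nu K^2$. This proves \eqref{eq:window}.

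\medskip
Step 2. Let $\gamma=\delta/(4nK)$. For $t<k$, replace $W_t$ by $W_tX_t\diag(\ee^{-\gamma},\dots,\ee^{-n_t\gamma})X_t^{-1}$. This changes $W_t$ by at most $\frac54Kn\gamma\le\delta/2$, so $\|W_t-I\|\le\delta$.

Evaluate the right side of \eqref{eq:gsvd} with the new $W_t$, using the standard parts $X_t$ in place of the $\bs X_t$. Call the result $D_t+E_t\epsilon$. Then $D_t$ is diagonal. Let $d_{t,i}$ be its $(i,i)$ entry, with the convention that absent entries of any matrix are zero. For product type, $D_t+E_t\epsilon$ is a positive diagonal scaling of
\[
(X_{t-1}^{-1}\bs X_{t-1})\,\bs D_t\,(X_t^{-1}\bs X_t)^{-1},
\]
and both outer factors have standard part $I$. For quotient type, interchange $t-1$ and $t$ in the outer factors. So on the zero rows and zero columns of $D_t$, the matrix $E_t\epsilon$ agrees with $\bs D_t$ up to this scaling. In particular,
\begin{equation}\label{eq:free}
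E_t(i,l)=0\qquad\text{if }i\ne l\text{ and }d_{t,i}=d_{t,l}=0.
\end{equation}
The matrices $D_t$ and $E_t$ arise from $A_{t,st}$ and $A_{t,in}$ by the same two transformations, whose condition numbers are at most $K$ and $3K$. Therefore
\begin{equation}\label{eq:source}
\|E_t\|/d_{t,i}\le\phi:=3K^2\eta\qquad\text{whenever }d_{t,i}\ne0.
\end{equation}

\medskip
Step 3. We seek new transformations $X_t(I+S_t\epsilon)$, where each $S_t$ has zero diagonal and $S_0,S_k$ are skew-Hermitian. They replace $E_t$ by $E_t+D_tS_t-S_{t-1}D_t$ for product type, and by $E_t+D_tS_{t-1}-S_tD_t$ for quotient type. The diagonal entries do not change.

Fix $i<l$ and put $u_t=S_t(i,l)$ and $v_t=S_t(l,i)$. The $(i,l)$ and $(l,i)$ entries vanish if
\begin{equation}\label{eq:rec}
u_t=q_tu_{t-1}+g_t,\qquad v_{t-1}=q_tv_t+h_t\qquad(1\le t\le k),
\end{equation}
where
\[
(q_t,g_t,h_t)=\begin{cases}
(d_{t,l},\,-E_t(i,l),\,E_t(l,i))/d_{t,i}&\text{for product type with }d_{t,i}\ne0,\\
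(d_{t,i},\,E_t(i,l),\,-E_t(l,i))/d_{t,l}&\text{for quotient type with }d_{t,l}\ne0,\\
(0,0,0)&\text{otherwise}.
\end{cases}
\]
Indeed, in the last case the upper or lower form shows that either both entries are absent or $d_{t,i}=d_{t,l}=0$, and then \eqref{eq:free} applies. We add the boundary conditions $u_0=-v_0^*$ and $v_k=-u_k^*$. These equations assign the value zero to every absent entry of $S_t$.

We have $0\le q_t\le\ee^{-\gamma}r_t$ for $t<k$, and $0\le q_k\le r_k$. By \eqref{eq:window}, a product of $m\ge1$ consecutive $q_t$ is at most $\Gamma\ee^{-\gamma(m-1)}$, and $q=q_1\cdots q_k\le\ee^{-\gamma}$. By \eqref{eq:source}, the total contribution of the terms $g_s$ to any $u_t$, or of the terms $h_s$ to any $v_t$, therefore has modulus at most $B=3\phi\Gamma/\gamma$.

In particular, $u_k=qu_0+g$ and $v_0=qv_k+h$ with $|g|,|h|\le B$. The boundary conditions have the solution
\[
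u_0=\frac{qg-h^*}{1-q^2},\qquad v_k=\frac{qh-g^*}{1-q^2},
\]
and both numbers have modulus at most $2B/\gamma$. Thus $|u_t|,|v_t|\le3\Gamma B/\gamma$ for all $t$. Doing this for every pair $i<l$ gives
\[
\|S_t\|\le9n\phi\Gamma^2/\gamma^2=O(n^5K^8\delta^{-6}\eta)=O\bigl((n/\delta)^{14}\eta\bigr).\qedhere
\]
\end{proof}

\begin{remark}
Nonreal dual parts must be allowed in Theorem~\ref{thm:dual}. Over $\mathbb C$, take $k$ scalar factors of product type, all equal to $1+{\bf i}\epsilon$. Real diagonal entries would force $|S_k-S_0|\ge k$.
\end{remark}

\section{Restricted SVD and product-product SVD of a dual quaternion matrix triplet}\label{sec:trip}

For a triplet, both perturbations can be placed on the matrix that shares a dimension with each of the other two.

\begin{theorem}[Diagonal RSVD]\label{thm:rsvd}
Let $\bs A\in\DF^{m\times n}$, $\bs B\in\DF^{m\times p}$, $\bs C\in\DF^{q\times n}$ and $0<\delta\le1/2$. There exist matrices $W_1,W_2$ over $\F$ with $\|W_i-I\|\le\delta$, unitary matrices $\bs U,\bs V$ and nonsingular matrices $\bs P,\bs Q$ such that $\bs P(W_1\bs AW_2)\bs Q$ is in upper form, $\bs{PBU}$ and $\bs{VCQ}$ are in lower form, and
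\[
\kappa(P_{st})\le3K_\F(m)/\delta,\qquad\kappa(Q_{st})\le K_\F(n)/\delta.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} to the chain $\bs B,\bs A,\bs C$, with sizes $p,m,n,q$ and types quotient, product, quotient. Take $\bs U=\bs X_0$, $\bs P=(W_1\bs X_1)^{-1}$, $\bs Q=\bs X_2$ and $\bs V=\bs X_3^*$, and note that $\kappa(W_1)\le3$.
\end{proof}

\begin{theorem}[Diagonal PPSVD]\label{thm:ppsvd}
Let $\bs A\in\DF^{m\times n}$, $\bs B\in\DF^{n\times p}$, $\bs C\in\DF^{p\times q}$ and $0<\delta\le1/2$. There exist matrices $W_1,W_2$ over $\F$ with $\|W_i-I\|\le\delta$, unitary matrices $\bs U,\bs V$ and nonsingular matrices $\bs P,\bs Q$ such that $\bs U^*\bs{AP}$, $\bs P^{-1}(W_1\bs BW_2)\bs Q$ and $\bs Q^{-1}\bs{CV}$ are in upper form, and
\[
\kappa(P_{st})\le3K_\F(n)/\delta,\qquad\kappa(Q_{st})\le K_\F(p)/\delta.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main} with three factors of product type. Take $\bs U=\bs X_0$, $\bs P=W_1\bs X_1$, $\bs Q=\bs X_2$ and $\bs V=\bs X_3$.
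\end{proof}

\begin{remark}
The product of the three diagonal matrices in Theorem~\ref{thm:ppsvd} displays all singular values of $\bs A(W_1\bs BW_2)\bs C$, including the infinitesimal ones.
\end{remark}

\section{Two illustrative examples}\label{sec:ex}

The first example shows that one cannot take $W_1=W_2=I$ in Section~\ref{sec:trip}. The second shows that the bounds there, and hence those of Theorem~\ref{thm:main}, have optimal order. Both allow arbitrary quasi-diagonal forms.

\begin{example}\label{ex:no}
Let
\[
T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\bs D=\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad\bs D'=\begin{pmatrix}\epsilon&0\\0&1\end{pmatrix}.
\]
Show that, with nonsingular $\bs P$ and $\bs Q$, the triplet $(T\bs D,I,\bs D)$ has no quasi-diagonal RSVD and the triplet $(T\bs D',\bs D,I)$ has no quasi-diagonal PPSVD.
\end{example}

{\bf Solution.}
Such an RSVD would make $\bs{VDQ}$ and $\bs U^*T\bs{DQ}$ quasi-diagonal. The first has rank $2$ and appreciable rank $1$. So $\bs{DQ}$ has one column with standard part $v\ne0$ and one column $w\epsilon\ne0$, where $v\perp w$. The second matrix gives $Tv\perp Tw$. Now $v$ lies in the range of $D_{st}$, so $v$ is a multiple of $e_1$ and $w$ is a multiple of $e_2$. But $Te_1$ and $Te_2$ are not orthogonal.

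Such a PPSVD would make $\bs U^*T\bs D'\bs{DV}=U_{st}^*TV_{st}\epsilon$ quasi-diagonal, so the columns of $V_{st}$ would be eigenvectors of $T^*T$. It would also make $P_{st}^{-1}D_{st}V_{st}$ quasi-diagonal of rank one, so one column of $V_{st}$ would be a multiple of $e_2$. But $e_2$ is not an eigenvector of $T^*T$.

\begin{example}\label{ex:sharp}
Let $n\ge5$ and $m=\lfloor(n-1)/2\rfloor$, and let $\delta>0$ be sufficiently small in terms of $n$. Suppose that
\begin{equation}\label{eq:lower}
\kappa_0<\frac{m-1}{36\,\delta},\qquad\text{or that}\quad\F=\R\ \text{ and }\ \kappa_0<\frac{m\ln((m+1)/2)}{36\,\delta}.
\end{equation}
Find nonsingular $G,\Lambda\in\R^{n\times n}$ such that, for every $H=W_1GW_2$ with $W_i\in\F^{n\times n}$ and $\|W_i-I\|\le\delta$, every quasi-diagonal PPSVD of $(\Lambda,H,\Lambda)$ and every quasi-diagonal RSVD of $(H,\Lambda^{-1},\Lambda^{-1})$ has $\kappa(P_{st})>\kappa_0$.
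\end{example}

{\bf Solution.}
Define $h_1,\dots,h_{n-1}$ by $h_{2i-1}=-3+6i/m$ for $1\le i\le m$, and $h_j=15$ for all other $j$. For $2\le j\le n-1$ choose $b_j\ge0$ and $s_j=\pm1$ with $s_jb_j^2=\delta(h_{j-1}-h_j)$. Put $b=(b_j)$, $S=\diag(s_j)$ and
\[
G=\begin{pmatrix}\delta h_1&b^T&1\\b&S&0\\1&0&0\end{pmatrix},\qquad\Lambda=\diag(\tau,\tau^2,\dots,\tau^n).
\]
As $\delta\to0$, $G$ tends to a signed permutation matrix. So for small $\delta$ every admissible $H$ satisfies $\|H-G\|\le3\delta$ and $\|H^{-1}\|\le2$. We show that some $\tau\in(0,1)$ has the required property.

Suppose not. For each $\tau$, take a decomposition with $\kappa(P_{st})\le\kappa_0$. Let $L=P_{st}$ for a PPSVD and $L=P_{st}^{-1}$ for an RSVD. In either case $\Lambda L$ and $\Lambda^{-1}H^{-1}L$ have orthogonal columns. Scale $L$ so that $\|L\|=1$, and order its columns so that the columns of $\Lambda L$ have nonincreasing norms. These norms are the singular values of $\Lambda L$, so the $l$th is at most $\tau^l$. Thus $|L(i,l)|\le\tau^{l-i}$.

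Let $\tau\to0$ along a sequence on which $H$ and $L$ converge, and keep these names for the limits. Then $L$ is lower triangular and $\kappa(L)\le\kappa_0$. The same argument with the rows reversed shows that $H^{-1}L=R\Omega^{-1}$, where $R$ is upper triangular and $\Omega$ is a permutation matrix. Hence $H[j]=L[j]\,\Omega[j]\,R[j]^{-1}$. If $H[j]$ is nonsingular, then $\Omega$ preserves the first $j$ coordinates, and
\[
p_j:=(H[j]^{-1})(1,1)=\sum_{l\le j}(H^{-1}L)(1,l)\,L^{-1}(l,1).
\]
Summing over any set of indices $j$ for which $H[j]$ and $H[j+1]$ are nonsingular, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tv}
\sum_j|p_{j+1}-p_j|\le\|H^{-1}L\|\,\|L^{-1}\|\le2\kappa_0.
\end{equation}

Write $H(1,1)=\delta(h_1+\varphi)$, where $\varphi\in\F$ and $|\varphi|\le3$. For $j\le n-1$, the Schur complement in $H[j]$ of the block with indices $2,\dots,j$ is
\[
\delta(h_1+\varphi)-\sum_{i=2}^js_ib_i^2+O(\delta^{3/2})=\delta\bigl(h_j+\varphi+O(\delta^{1/2})\bigr),
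\]
with constants that depend only on $n$. When it is nonzero, it equals $p_j^{-1}$. Discard one index $i\le m$ that minimizes $|h_{2i-1}+\varphi|$. The other indices satisfy $3/m\le|h_{2i-1}+\varphi|\le6$, whereas $|h_{2i}+\varphi|\ge12$. For small $\delta$ they therefore satisfy
\[
|p_{2i}-p_{2i-1}|\ge\frac1{3\delta\,|h_{2i-1}+\varphi|}.
\]
By \eqref{eq:tv}, $\kappa_0\ge(m-1)/(36\delta)$. If $\F=\R$, then $-\varphi\in[-3,3]$, so the $s$th smallest of the $m$ numbers $|h_{2i-1}+\varphi|$ is at most $6s/m$. In that case
\[
\kappa_0\ge\frac m{36\,\delta}\sum_{s=2}^m\frac1s\ge\frac{m\ln((m+1)/2)}{36\,\delta}.
\]
These bounds contradict \eqref{eq:lower}.

\section{Conclusions}\label{sec:con}

A dual quaternion triplet need not have a diagonal RSVD or PPSVD, but every chain acquires a diagonal GSVD after multiplicative perturbations of any prescribed size $0<\delta\le1/2$. For $\delta$ small in terms of $n$, the condition number that the standard parts of the inner transformations need in the worst case has order exactly $n/\delta$ over $\mathbb C$ and $\mathbb Q$, and $n\ln n/\delta$ over $\R$. The upper bounds hold for chains of every length. The proof establishes existence through a global maximum and does not give an efficient algorithm. Finding such an algorithm, and finding the best exponent in Theorem~\ref{thm:dual}, are not settled here.

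\end{document}
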